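\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\betaa}{Beta}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Pareto}{Pareto}

\title{Deriving the diversity of optimal recommendations from a single swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a user consumes only the best $k$ of $n$ recommended items, it pays to recommend items of several types. Peng, Raghavan, Pierson, Kleinberg, and Garg determined the limiting share of each type for four families of value distributions. Their proof estimates the total value of a recommendation set and then optimizes the estimate, with a separate argument for each family at both stages.

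We give a short, self-contained proof that looks only at the value of \textit{one more item}. A single swap handles the optimization, and a single beta integral handles all three continuous families. The same argument lets $k$ grow with $n$, as long as $k=o(n)$.
\end{abstract}

\section{Introduction}

A recommender that is unsure what kind of item a user wants must decide how to divide its list among the possibilities. Peng, Raghavan, Pierson, Kleinberg, and Garg \cite{peng} showed that the answer depends on how much the user can consume. If the user consumes everything, the whole list goes to the most likely type. If the user consumes only the best few items, each type receives a share proportional to a power of its likelihood, and the upper tail of the value distribution sets the power.

This raises a question: why do four quite different families of distributions give answers of the same form? The proof in \cite{peng} treats them one at a time. The total value of $a$ items converges exponentially fast in one family, converges polynomially in the second, grows logarithmically in the third, and grows polynomially in the fourth.

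In this work, we reprove their main theorem without estimating total values. Working with marginal values shortens both halves of the argument:
\begin{itemize}
\item An optimal list cannot be improved by swapping one item, and this alone determines the limiting shares. We need no compactness argument, no continuous optimization problem, and no preliminary proof that the number of items of each type tends to infinity.
\item In all three continuous families, the marginal value decays as a power of $a$, and one identity shows this for all three. It involves one order statistic where the total value involves $k$.
\end{itemize}
The full proof is in Appendices~\ref{sec:swap} and~\ref{sec:proof-main}.

\subsection{Model}\label{sec:model}

We use the model of \cite{peng}. A user's preferred type is drawn from $[m]=\{1,\dots,m\}$ according to \textit{likelihoods} $p_1,\dots,p_m$. If the preferred type is $t$, the items of that type have independent \textit{conditional item values} $X_1^{(t)},X_2^{(t)},\dots$, and all other items are worth $0$. The recommender chooses $n$ items before seeing the type or the values, and the user collects the $k$ largest values among them. We write $S_{n,k}$ for any choice maximizing the expected amount collected. All results hold however ties are broken.

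Throughout, likelihoods are positive, and conditional item values are nonnegative and not almost surely constant. These conventions are implicit in the proofs of \cite{peng}. Appendix~\ref{sec:boundary} treats the remaining cases of the main theorem.

Let $h_t(a)$ be the expected sum of the $\min\{k,a\}$ largest of $X_1^{(t)},\dots,X_a^{(t)}$. In every setting below, earlier items of a type stochastically dominate later ones. So the numbers $a_1,\dots,a_m$ of items of each type in $S_{n,k}$ maximize
\begin{equation}\label{eq:objective}
\sum_{t=1}^m p_t h_t(a_t)\qquad\text{over integers } a_t\ge 0 \text{ with } \sum_{t=1}^m a_t=n.
\end{equation}
The \textit{marginal value} is $\Delta_t(a):=h_t(a+1)-h_t(a)$. For real $y\ge0$ we write $\Delta_t(y)$ for $\Delta_t(\lfloor y\rfloor)$, and we drop the subscript when it plays no role.

\subsection{An illustrative example: Calibration, one item at a time}

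Steck \cite{steck} proposed that a user who wants romance 70 percent of the time and action 30 percent of the time should be shown movies in those proportions. Peng et al.\ recover this standard from exponential values by approximating $h$ with a logarithm. Marginal values give an exact calculation.

\begin{example}
Take $k=1$, $(p_1,p_2)=(0.7,0.3)$, and i.i.d.\ $\Exp(\lambda)$ values. The $j$-th draw beats all earlier draws with probability $1/j$. When it does, it raises the maximum by $1/\lambda$ on average, by memorylessness. So the $j$-th movie of type $t$ adds $p_t/(\lambda j)$ to the objective, and an optimal list collects the $n$ largest of these numbers. For $n=10$ these are the ones that are at least $0.1/\lambda$, giving seven romance movies and three action movies.
\end{example}

\subsection{Intuition for the proof}

At an optimum, the weighted marginal values $p_t\Delta(a_t)$ should be nearly equal, since otherwise a swap would help. If $\Delta(a)$ behaves like $a^{-\rho}$, this forces $a_t$ to be roughly proportional to $p_t^{1/\rho}$. If $\Delta(a)$ decays exponentially, a small difference in counts makes up for any difference in likelihoods, and the shares become equal.

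This also explains why total values lead to more cases. The partial sums of $a^{-\rho}$ look different for $\rho>1$, $\rho=1$, and $\rho<1$, and these are exactly the bounded, exponential, and Pareto families. A swap never requires taking the sum.

\subsection{Related work}

The closest work is \cite{peng}, to which the theorems below are due. Our numbering and comparisons refer to its July 2023 version, and we know of no proof of its main theorem by other authors. The proof there rests on a four-part optimization lemma, established by compactness and Lagrange multipliers, followed by four estimates of $h$. The bounded case splits an integral and applies dominated convergence to upper and lower approximations. The Pareto case uses order-statistic formulas from \cite{kr}. We use none of these results.

Our individual tools are classical. The swap condition for separable concave allocation goes back to Gross \cite{gross}; see also Fox \cite{fox}. It underlies the divisor methods of apportionment \cite{by}, and Example~1 is an instance of the known link between harmonic utilities and the D'Hondt method \cite{bls}. Peng et al.\ also use swaps, to show that the counts diverge and to round real solutions. The expected excess of a new draw over a threshold is a basic quantity in search theory \cite{weitzman}. Representing order statistics as quantiles of beta variables is standard \cite{dn}, and Kong and Murthy \cite{km} apply it to top-$k$ sums.

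Marginal values of maxima have also been studied directly. Le\v{s}anovsk\'y and Omey \cite{lo} prove regular variation of the differences of expected maxima. For bounded values, Zheng et al.\ \cite[Appendix A.3]{zheng} estimate the value of one more candidate from an exact formula for the increment. Bae \cite{bae} records the power law for the one-draw gain near an endpoint, and obtains the exponent $\beta/(\beta+1)$ in a continuous allocation problem with $k=1$. Our contribution is to assemble these ideas into a short proof of the whole theorem, valid for all $k=o(n)$.

\section{Measuring diversity}

Let $r_t(S)$ be the fraction of the items in $S$ that have type $t$. We use the following scale from \cite{peng}.

\begin{definition}[$\gamma$-homogeneity]
For $\gamma\ge0$, call a sequence of sets $\{S_n\}$ \textbf{$\gamma$-homogeneous} when
\[
r_t(S_n)\longrightarrow \frac{p_t^\gamma}{p_1^\gamma+\dots+p_m^\gamma}\qquad\text{for every } t\in[m].
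\]
\end{definition}

Thus $\gamma=0$ gives equal shares, $\gamma=1$ gives shares equal to the likelihoods, and larger $\gamma$ increasingly favors the most likely types.

\section{Main results}

We first state the main theorem of \cite{peng}, and then two companion theorems that follow quickly from the same swap. Section~\ref{sec:sketch} outlines the argument, and Appendix~\ref{sec:proofs} gives it in full.

\subsection{Values from a shared distribution}

Peng et al.\ state the following theorem for fixed $k$.

\begin{theorem}\label{thm:main}
Let the conditional item values be i.i.d.\ with a distribution $\DD$ of finite mean. Let $k\ge1$ be fixed or, more generally, let $k=k(n)=o(n)$. Then $\{S_{n,k}\}$ is $\gamma$-homogeneous in each of the following cases.
\begin{enumerate}
\item[(i)] \textbf{[Finite discrete]} $\DD$ has finite support, and $\gamma=0$.
\item[(ii)] \textbf{[Bounded]} $\DD$ has no mass above $M$ and has a density $f$ with $f(x)\sim c(M-x)^{\beta-1}$ as $x\uparrow M$, where $\beta,c>0$, and $\gamma=\frac{\beta}{\beta+1}$.
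\item[(iii)] \textbf{[Exponential]} $\DD=\Exp(\lambda)$ with $\lambda>0$, and $\gamma=1$.
\item[(iv)] \textbf{[Pareto]} $\DD=\Pareto(\alpha)$ with $\alpha>1$, and $\gamma=\frac{\alpha}{\alpha-1}$.
\end{enumerate}
In contrast, whatever $\DD$ is,
\begin{enumerate}
\item[(v)] every item of $S_{n,n}$ has a type of maximum likelihood.
\end{enumerate}
\end{theorem}

\subsection{Bernoulli values with unequal success probabilities}

In the next two settings, the chance that an item satisfies the user depends on its rank within its type, or on the type itself.

\begin{theorem}\label{thm:decay}
Let $X_i^{(t)}\sim\Ber(q_i)$ with $q_i=c(i+d)^{-\alpha}\in(0,1)$, where $\alpha,d\ge0$. Then $\{S_{n,1}\}$ is $\gamma$-homogeneous, with $\gamma=0$ if $\alpha<1$, with $\gamma=\frac1{1+c}$ if $\alpha=1$, and with $\gamma=\frac1\alpha$ if $\alpha>1$. For $\alpha>0$, the sequence $\{S_{n,n}\}$ is $\frac1\alpha$-homogeneous. (For $\alpha=0$ it is described by Theorem~\ref{thm:main}(v).)
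\end{theorem}

\begin{theorem}\label{thm:types}
Let $X_i^{(t)}\sim\Ber(q_t)$ with $q_t\in(0,1)$. Then the shares $r_t(S_{n,1})$ converge to limits proportional to $1/\log\frac1{1-q_t}$, while every item of $S_{n,n}$ has a type maximizing $p_tq_t$.
\end{theorem}

\section{Sketch of proofs}\label{sec:sketch}

Fix target shares $w_1,\dots,w_m$ summing to $1$. If one type falls short of its target, another exceeds its target, and we can move an item from the second to the first. Lemma~\ref{lem:swap} shows that this swap rules out every limit other than $w_t\propto p_t^{1/\rho}$, provided that $\Delta$ is nonincreasing and
\begin{equation}\label{eq:ratio}
\lim_{n\to\infty}\frac{\Delta(xn)}{\Delta(yn)}=\Bigl(\frac yx\Bigr)^{\rho}\qquad\text{for all } 0<x<y.
\end{equation}
We allow $\rho=\infty$, in which case the right side is $\infty$ and $1/\rho=0$.

To check \eqref{eq:ratio}, note that a new item contributes its excess over the current $k$-th best. Let $G(u)$ be the expected excess when that threshold cuts off the top fraction $u$ of $\DD$. In all three continuous families, $G(u)\sim Cu^\rho$ for small $u$. After $a$ draws, $u$ has a beta distribution with mean $k/(a+1)$. Multiplying a beta density by $u^\rho$ gives a multiple of another beta density, and the multiplier supplies the factor $a^{-\rho}$.

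In the finite discrete family, a new item is useless once the top value has appeared $k$ times. So $\Delta$ decays exponentially, and $\rho=\infty$.

\section{Conclusion}

The diversity exponents found by Peng et al.\ have a common source: $1/\gamma$ is the exponent at which the marginal value of an item decays. In the continuous families, the consumption constraint $k$ affects that marginal value, to first order, only through a factor shared by all types. This is why $k$ does not appear in the limiting shares.

\paragraph{Limitations and future work.} The results are asymptotic, and we give no rate of convergence. We also do not treat $k$ equal to an intermediate fraction of $n$, which \cite{peng} considers for uniform values. There the $k$-th best item no longer lies in the extreme tail, so one should expect more of $\DD$ to matter.

\appendix

\section{Relaxing the conventions}\label{sec:boundary}

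Here we explain what happens to Theorem~\ref{thm:main} when a convention of Section~\ref{sec:model} is dropped. Nothing in Appendix~\ref{sec:proofs} depends on this discussion.

\paragraph{Zero likelihoods.} Marginal values are positive, so an optimal set contains no item of a type with $p_t=0$. The theorem then applies to the remaining types.

\paragraph{Constant values.} If $\DD$ is a point mass, every set with at least $k$ items of each type is optimal. Part (i) must therefore exclude this case.

\paragraph{Negative values.} Parts (i) and (ii) remain true if $X\sim\DD$ can be negative, provided $\Pr[X>0]>0$. Assume $m\ge2$, since $m=1$ is trivial. The proofs below apply to $X^+=\max\{X,0\}$, which is nonconstant and has the same upper tail as $X$. The objective for $X$ is at most the objective for $X^+$. The two agree whenever all $a_t\le n-k$, because the user then always has $k$ items of value $0$ available. For large $n$, the optimal sets for $X^+$ satisfy this condition. Hence the two optimal values coincide, and every optimal set for $X$ is optimal for $X^+$.

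If instead $X\le0$ almost surely, all sets with every $a_t\le n-k$ are optimal, and no limit is determined. The proof of part (v) needs only $\EE[X]>0$. Without that condition, a list consisting of a least likely type is optimal.

\section{Proofs}\label{sec:proofs}

We use three textbook facts. For $r,s>0$, the $\betaa(r,s)$ distribution has density $\frac{\Gamma(r+s)}{\Gamma(r)\Gamma(s)}u^{r-1}(1-u)^{s-1}$ on $(0,1)$ and mean $\frac r{r+s}$. The $k$-th smallest of $a\ge k$ independent uniform variables on $(0,1)$ is $\betaa(k,a+1-k)$. Finally, $\Gamma(a+1+\rho)/\Gamma(a+1)\sim a^\rho$ as $a\to\infty$ with $\rho$ fixed.

\subsection{A swap lemma}\label{sec:swap}

\begin{lemma}\label{lem:swap}
For each $n$, let $(a_1,\dots,a_m)$ maximize \eqref{eq:objective}. Suppose that the functions $\Delta_t$, which may depend on $n$, are positive and nonincreasing.
\begin{enumerate}
\item[(a)] Let $w_1,\dots,w_m>0$ sum to $1$. Suppose that for all $s,t\in[m]$ and $0<x<w_t$,
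\begin{equation}\label{eq:swap}
\frac{p_t\Delta_t(xn)}{p_s\Delta_s(w_sn)}>1\qquad\text{for all sufficiently large } n.
\end{equation}
Then $a_t/n\to w_t$ for every $t$.
\item[(b)] If all $\Delta_t$ equal one function $\Delta$ satisfying \eqref{eq:ratio} for some $\rho\in(0,\infty]$, then $a_t/n\to p_t^{1/\rho}/\sum_i p_i^{1/\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $t$ and $0<x<w_t$. If $a_t\le xn$, then some other type $s$ has $a_s>w_sn$, and so $a_s-1\ge\lfloor w_sn\rfloor$. Moving one item from type $s$ to type $t$ changes the objective by
\[
p_t\Delta_t(a_t)-p_s\Delta_s(a_s-1)\ \ge\ p_t\Delta_t(xn)-p_s\Delta_s(w_sn).
\]
For large $n$ this is positive, contradicting optimality. Thus $\liminf a_t/n\ge w_t$ for every $t$. Since the $a_t/n$ and the $w_t$ both sum to $1$, the claim follows.

(b) Apply (a) with $w_t$ equal to the claimed limit. If $\rho=\infty$, then $x<w_t=w_s$, so the ratio in \eqref{eq:swap} tends to $\infty$. If $\rho<\infty$, then \eqref{eq:ratio} extends to all $x,y>0$ by taking reciprocals, and the ratio tends to $(p_t/p_s)(w_s/x)^\rho=(w_t/x)^\rho>1$.
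\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Let $X,X_1,X_2,\dots$ be independent draws from $\DD$. Let $Y_a$ be the $k$-th largest of $X_1,\dots,X_a$, with $Y_a=0$ for $a<k$. A new draw raises the top-$k$ sum only by displacing $Y_a$, so
\begin{equation}\label{eq:marginal}
\Delta(a)=\EE\bigl[(X-Y_a)^+\bigr].
\end{equation}
This is nonincreasing in $a$ because $Y_a$ is nondecreasing, and it is positive because $\DD$ is not a point mass. By Lemma~\ref{lem:swap}(b), parts (i)--(iv) follow once we verify \eqref{eq:ratio} with $\rho=1/\gamma$.

\paragraph{Proof of (i).} Let $M>M'$ be the two largest values in the support, and let $q=\Pr[X=M]\in(0,1)$. Let $N$ count the draws equal to $M$ among $X_1,\dots,X_a$. If $N=0$ then $Y_a\le M'$, and if $N\ge k$ then $Y_a=M$. So \eqref{eq:marginal} and Markov's inequality for $z^N$ give, for any $z\in(0,1)$,
\[
q(M-M')(1-q)^a\ \le\ \Delta(a)\ \le\ M\Pr[N<k]\ \le\ Mz^{-k}(1-q+qz)^a.
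\]
Given $0<x<y$, fix $z$ so small that $(1-q+qz)^y<(1-q)^x$. Since $z^{-k}=e^{o(n)}$, we get $\Delta(xn)/\Delta(yn)\to\infty$. This is \eqref{eq:ratio} with $\rho=\infty$.

\paragraph{Proof of (ii)--(iv).} For $0<u<1$, let $Q(u)=\inf\{x:\Pr[X>x]\le u\}$. Then $Q$ is nonincreasing and maps a uniform variable to a draw from $\DD$. Define
\[
G(u):=\EE\bigl[(X-Q(u))^+\bigr]=\int_0^u\bigl(Q(v)-Q(u)\bigr)\,dv.
\]
In case (ii), integrating the density gives $\Pr[X>M-\delta]\sim(c/\beta)\delta^\beta$ as $\delta\downarrow0$. Taking $\delta=M-Q(u)$ gives $M-Q(u)\sim bu^{1/\beta}$ as $u\downarrow0$, where $b=(\beta/c)^{1/\beta}$. In case (iv), rescaling values does not change the optimal sets, so we take $\Pr[X>x]=x^{-\alpha}$ for $x\ge1$. Integrating $Q$ in each case yields
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Case & $Q(u)$ & $G(u)$ & $\rho$\\
\midrule
(ii) & $M-(b+o(1))\,u^{1/\beta}$ & $\bigl(\frac b{\beta+1}+o(1)\bigr)u^{1+1/\beta}$ & $1+1/\beta$\\
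(iii) & $\frac1\lambda\log(1/u)$ & $\frac1\lambda u$ & $1$\\
(iv) & $u^{-1/\alpha}$ & $\frac1{\alpha-1}u^{1-1/\alpha}$ & $1-1/\alpha$\\
\bottomrule
\end{tabular}
\end{center}
In every row $\rho=1/\gamma$, and $g(u):=G(u)/u^\rho$ tends to a constant $C>0$ as $u\downarrow0$. Since also $0\le G\le\EE[X]$, the function $g$ is bounded on $(0,1)$.

For $a\ge k$, the threshold $Y_a$ is distributed as $Q$ applied to the $k$-th smallest of $a$ uniform variables. Hence \eqref{eq:marginal} becomes
\begin{equation}\label{eq:beta}
\begin{aligned}
\Delta(a)&=\frac{\Gamma(a+1)}{\Gamma(k)\Gamma(a+1-k)}\int_0^1 g(u)\,u^{k+\rho-1}(1-u)^{a-k}\,du\\
&=\frac{\Gamma(k+\rho)}{\Gamma(k)}\cdot\frac{\Gamma(a+1)}{\Gamma(a+1+\rho)}\cdot\EE[g(V)],
\qquad V\sim\betaa(k+\rho,\,a+1-k).
\end{aligned}
\end{equation}
Fix $x>0$, put $a=\lfloor xn\rfloor$, and let $n\to\infty$. As $k=o(n)$, we have $a\ge k$ eventually, and $\EE[V]=\frac{k+\rho}{a+1+\rho}\to0$. So $V\to0$ in probability, and $\EE[g(V)]\to C$ because $g$ is bounded. Therefore
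\[
\Delta(xn)\sim C\,\frac{\Gamma(k+\rho)}{\Gamma(k)}\,(xn)^{-\rho}.
\]
Dividing by the same relation for $y$ gives \eqref{eq:ratio}.

\paragraph{Proof of (v).} For $k=n$, the objective is $\EE[X]\sum_t p_ta_t$ with $\EE[X]>0$. It is maximized exactly when all items have types of maximum likelihood. \qed

\subsection{Proof of Theorem~\ref{thm:decay}}

For $k=1$, a new item helps only if it is the first success. So $\Delta(a)=q_{a+1}\prod_{i\le a}(1-q_i)$, which is positive and decreasing. For $0<x<y$,
\[
\frac{\Delta(xn)}{\Delta(yn)}\sim\Bigl(\frac yx\Bigr)^\alpha\prod_{xn<i\le yn}\frac1{1-q_i}.
\]
The sum of the $q_i$ over this range tends to $\infty$, to $c\log(y/x)$, or to $0$, according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. The logarithm of the product has the same limit, because $\log\frac1{1-q}$ is at least $q$ and is asymptotic to $q$ as $q\to0$. Thus \eqref{eq:ratio} holds with $\rho=\infty$, $1+c$, or $\alpha$, respectively.

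For $k=n$, we may take $h(a)=q_1+\dots+q_a$ in \eqref{eq:objective}. Then $\Delta(a)=q_{a+1}$, and \eqref{eq:ratio} holds with $\rho=\alpha$. In each case Lemma~\ref{lem:swap}(b) gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:types}}

Let $\ell_t=\log\frac1{1-q_t}$, and choose $w_t\propto1/\ell_t$ summing to $1$. For $k=1$ we have $\Delta_t(a)=q_te^{-\ell_ta}$. When $0<x<w_t$, the logarithm of the ratio in \eqref{eq:swap} is
\[
(w_s\ell_s-x\ell_t)\,n+O(1)=(w_t-x)\,\ell_t\,n+O(1)\longrightarrow\infty,
\]
so Lemma~\ref{lem:swap}(a) applies. For $k=n$, the objective is $\sum_t p_tq_ta_t$, which is maximized exactly when all items have types maximizing $p_tq_t$. \qed

\end{document}
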